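# THE COMPLEXITY OF SOLVABILITY FOR QUADRATIC AND CUBIC VECTOR OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the complexity of deciding whether a polynomial vector optimization problem with rational data and at least two objectives has a Pareto, or a weakly Pareto, efficient solution, for all fixed degree bounds on the objectives and the constraints. For a fixed number of possibly non-convex quadratic objectives and constraints, solvability can be decided, and the Pareto front computed, in polynomial time. For a fixed number $s\ge2$ of quadratic objectives on a polyhedron, solvability is $\Sigma_2^p$-complete. Without any constraint, it is complete for the existential-universal theory of the reals, both for arbitrarily many quadratic objectives and for one cubic together with one convex quadratic objective. All the lower bounds hold for problems that are weakly section-bounded from below.

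**Key words:** *polynomial vector optimization problem, Pareto efficient solution, Frank-Wolfe type theorems, section-boundedness, polynomial hierarchy, theory of the reals*

**Mathematics Subject Classification:** *90C29, 90C60, 14P10*

---

## 1 Introduction

Throughout, $\|\cdot\|$ is the Euclidean norm, and the relations $\le$ and $<$ between vectors are understood componentwise. Given polynomials $f_1,\dots,f_s,g_1,\dots,g_p$ on $\mathbf R^n$, we consider
$$\mathrm{PVOP}(K,f):\qquad \mathbf R^s_+-\mathrm{Min}_{x\in K}f(x),$$
where $f=(f_1,\dots,f_s)$ and $K=\{x: g_1(x)\le0,\dots,g_p(x)\le0\}$.

A point $x^*\in K$ is *Pareto efficient* if no $x\in K$ satisfies $f(x)\le f(x^*)$ and $f(x)\neq f(x^*)$. It is *weakly Pareto efficient* if no $x\in K$ satisfies $f(x)<f(x^*)$. The sets of these points are written $SOL^s(K,f)\subseteq SOL^w(K,f)$. The two *solvability problems* ask whether $SOL^s(K,f)\ne\emptyset$ and whether $SOL^w(K,f)\ne\emptyset$.

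For $s=1$, solvability often reduces to boundedness. In 1956, Frank and Wolfe [11] established this for quadratic functions on polyhedra. In 1982, Andronov, Belousov and Shironin [2] extended it to cubic functions. It also holds for convex polynomial data (Belousov and Klatte [5]) and for convenient non-degenerate data (Dinh, Hà and Pham [8]). In 2020, Ahmadi and Zhang [1] showed that the first two results are the only ones available in terms of degrees. With a quartic objective, or with quadratic constraints, it is NP-hard to decide whether a finite infimum is attained.

For $s\ge2$, existence theorems were obtained by Kim, Pham and Tuyen [14] under a Palais-Smale condition, and by Lee, Sisarat and Jiao [16] under convexity. Liu, Huang and Hu [17] introduced weak section-boundedness from below. They showed that it characterizes $SOL^w(K,f)\neq\emptyset$ for convex data, and $SOL^s(K,f)\ne\emptyset$ for convenient non-degenerate data. Jiao, Lee and Pham [13] recently developed the non-degenerate case further. Nie and Yang [20] asked how nonexistence can be detected in general, and gave certificates based on moment problems.

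These works leave open what solvability amounts to without convexity or non-degeneracy, even in the original setting of Frank and Wolfe. We answer this question in terms of complexity. The following table holds for each of the two solvability problems. Degrees are fixed upper bounds, the numbers of variables and constraints belong to the input, and $\Sigma_2\mathbf R$ is the class of the existential-universal theory of the reals.

| Objectives | No constraints | Linear constraints | Constraints of degree $\ge2$ |
|---|---|---|---|
| linear, any $s\ge2$ | P | P | $\Sigma_2\mathbf R$-complete |
| quadratic, fixed $s\ge2$ | P | $\Sigma_2^p$-complete | $\Sigma_2\mathbf R$-complete |
| quadratic, $s$ in the input | $\Sigma_2\mathbf R$-complete | $\Sigma_2\mathbf R$-complete | $\Sigma_2\mathbf R$-complete |
| degree $\ge3$, any $s\ge2$ | $\Sigma_2\mathbf R$-complete | $\Sigma_2\mathbf R$-complete | $\Sigma_2\mathbf R$-complete |

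The two entries P in the first row are classical, and the others are proved here. In contrast with the scalar dichotomy of [1], the hardest instances already occur within the degree range of the Frank-Wolfe theorems. For example, solvability is easy to decide for one unconstrained cubic objective. Adding one convex quadratic objective makes it as hard as for arbitrary polynomial problems of bounded degree.

Section 2 collects the boundedness notions and the tools from real algebraic geometry. Section 3 treats in turn a fixed number of quadratic objectives, arbitrarily many quadratic objectives, and the cubic case. It ends with the consequences for Frank-Wolfe type theorems.

## 2 Preliminaries

This section contains the definitions and auxiliary results needed later.

### 2.1 Weak section-boundedness from below

**Definition 2.1** (See [17]). The *section* at $\bar x\in K$ is the set $\{f(x):x\in K,\ f(x)\le f(\bar x)\}$. The map $f$ is *section-bounded from below* on $K$ if some section is bounded. It is *weakly section-bounded from below* on $K$ if there are a section and a vector $a\in\mathbf R^s$ such that no point $t$ of the section satisfies $t<a$.

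**Remark 2.2.** For $K\ne\emptyset$, the weak condition holds if and only if $\max_if_i$ is bounded from below on $K$. Indeed, a lower bound $c$ gives $a=(c,\dots,c)$. If there is no lower bound, then every section contains points below any given $a$.

The next example shows that this condition does not guarantee weakly Pareto efficient solutions for unconstrained quadratic problems. We use it again in Section 3.2.

**Example 2.3.** Define $\Gamma:\mathbf R^4\to\mathbf R^4$ by
$$\Gamma(w)=\big((w_3-1)^2+w_2w_4,\ \ w_3^2-w_1w_4,\ \ (w_3-1)^2-w_1,\ \ w_3^2-w_2\big).$$
Then
$$\Gamma(\mathbf R^4)+\mathbf R^4_+=\mathbf R^4\setminus(-\mathbf R^4_+).\tag{2.1}$$
Indeed, $\Gamma(w)\le0$ would give $w_1\ge(w_3-1)^2$, $w_2\ge w_3^2$ and
$$0\ge w_1\Gamma_1(w)+w_2\Gamma_2(w)\ge(w_3-1)^4+w_3^4>0.$$
Conversely, fix $\varepsilon>0$ and consider the four sequences
$$(k^2,k,1,\varepsilon/k),\quad(k,k^2,0,-\varepsilon/k),\quad(-\varepsilon,k,1,-k),\quad(k,-\varepsilon,0,k).$$
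Along the $i$-th one, $\Gamma_i=\varepsilon$ and the other components tend to $-\infty$. This proves (2.1). Since this set is open, for every $w$ there is $w'$ with $\Gamma(w')<\Gamma(w)$.

### 2.2 Complexity classes and small parameters

We work in the Turing model. Input polynomials have rational coefficients, written in binary, and degrees bounded by a constant. Reductions are polynomial-time many-one reductions.

A complete problem for $\Sigma_2^p$ is to decide $\exists x\,\forall y\,\neg\phi(x,y)$, where $\phi$ is a Boolean formula in conjunctive normal form [22]. The classes $\forall\mathbf R$ and $\Sigma_2\mathbf R$ consist of the problems that reduce to deciding universal, respectively existential-universal, sentences over the ordered field $\mathbf R$. The class $\Sigma_2\mathbf R$ contains $\Sigma_2^p$ and lies in the counting hierarchy [18]. By their definitions, both solvability problems belong to $\Sigma_2\mathbf R$.

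**Lemma 2.4** (See [7] and [21, Corollary 1.2 and Section 2.3]). *Let $X=[-1,1]^n$ and $Y=[-1,1]^m$. For polynomials $h$ whose degree is bounded by a suitable absolute constant, it is $\Sigma_2\mathbf R$-complete to decide*
$$\exists x\in X\ \ \forall y\in Y:\quad h(x,y)>0.\tag{S}$$

The next lemma is a standard way to replace infinitesimals by explicit numbers; compare [6, 15].

**Lemma 2.5.** *Fix bounds on the degrees and on the number of quantifier blocks. There is a polynomial $\kappa$ with the following property. If $\Phi(\varepsilon_1,\dots,\varepsilon_r)$ is a prenex formula of length at most $L$ within these bounds, $r\le L$ and $M=2^{\kappa(L)}$, then $\Phi$ has a constant truth value on*
$$\Omega=\{\varepsilon:\ 0<\varepsilon_j\le\varepsilon_{j-1}^M,\ j=1,\dots,r\},\qquad \varepsilon_0:=1/2.$$

*Proof.* By quantifier elimination [4, Theorem 14.16], $\Phi$ is equivalent to a Boolean combination of sign conditions on nonzero integer polynomials. For some $D=2^{\mathrm{poly}(L)}$, each of them has degree at most $D$, and the absolute values of its coefficients sum to at most $2^D$.

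Order the monomials of such a polynomial by the exponent of $\varepsilon_r$, then by that of $\varepsilon_{r-1}$, and so on. Let $\varepsilon^\alpha$ be the least one, let $\varepsilon^\beta$ be another, and let $j$ be the last index with $\alpha_j\ne\beta_j$. If $M>2D$, then on $\Omega$
$$\varepsilon^{\beta-\alpha}\le\varepsilon_j\varepsilon_{j-1}^{-D}\le2^{D-M}<2^{-D}.$$
Hence the polynomial has the sign of the coefficient of $\varepsilon^\alpha$ throughout $\Omega$. □

In particular, $\Phi$ holds on $\Omega$ if it holds on a dense subset of a neighborhood of the origin. The same is true if it holds whenever $\varepsilon_1,\varepsilon_2,\dots$ are chosen successively small enough.

The point given by $\varepsilon_j=2^{-M^j}$ lies in $\Omega$. Its coordinates arise from $1/2$ by polynomially many squarings, and we call such numbers *short*. They may be used as coefficients, at the cost of polynomially many new variables and equations $e_0=1/2$, $e_{i+1}=e_i^2$.

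### 2.3 A finite set of candidates

We now replace the existential block of (S) by a single real parameter that ranges over a finite set. The finiteness argument is in the spirit of the genericity results of [9].

**Proposition 2.6.** *From (S) one can compute in polynomial time quadratic polynomials $q_1,\dots,q_l$ in $\xi\in\mathbf R^N$, two coordinates $t,\sigma$ of $\xi$, an integer $R\ge 3$ and a polynomially bounded integer $k\ge1$ with the following properties. The set $V=\{\xi:q_1(\xi)=\dots=q_l(\xi)=0\}$ is nonempty, and on it*
$$\|\xi\|^2\le R-2,\qquad1\le t\le2,\qquad0\le\sigma\le1.$$
*Moreover:*

(i) *if (S) is false, then every value of $t$ on $V$ is taken at a point of $V$ with $\sigma=0$;*

(ii) *if (S) is true, then some $\xi^*\in V$ with $\sigma^*>0$ minimizes $(t-t^*)^2+\sigma$ over $V$;*

(iii) *if $0<\eta\le1/2$, $\|\xi\|^2\le2R$ and $\max_i|q_i(\xi)|\le\eta^{2^k}$, then $\operatorname{dist}(\xi,V)\le\eta^2$.*

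*Proof.* Put $\varphi(x)=\min_{y\in Y}h(x,y)$. Let $N_X$ and $N_Y$ denote the normal cones of the two cubes. The condition $\nu\in N_X(x)$ means that $\nu_j(\pm1-x_j)\le0$ for all $j$.

Let $Z$ be the set of tuples $(c,x,y^0,\dots,y^n,\lambda,\theta)$, with $c\in\mathbf R^n$, $x\in X$, $y^i\in Y$ and $\lambda$ in the unit simplex, such that
$$h(x,y^i)=\theta,\qquad-\nabla_yh(x,y^i)\in N_Y(y^i)\qquad(i=0,\dots,n),$$
$$c+\sum_i\lambda_i\nabla_xh(x,y^i)\in N_X(x).$$
Let $C(c)$ be the set of points $x$ that occur in $Z$ together with $c$.

*Step 1: $C(c)$ is finite for almost every $c$.* Partition $Z$ into finitely many smooth semi-algebraic manifolds. A normal vector of a cube is orthogonal to the velocity of every two-sided curve in the cube through its base point. Thus on each manifold $d\theta=\langle\nabla_xh(x,y^i),dx\rangle$ for every $i$. Averaging with the weights $\lambda_i$ gives $d\theta=-\langle c,dx\rangle$, and therefore
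$$\sum_jdc_j\wedge dx_j=0.$$
By Sard's theorem, almost every $c$ is a regular value of the projection to $c$ on every manifold. Fix such a $c$, and let $u$ be tangent to its fiber. The last identity gives $\langle dc(u'),dx(u)\rangle=0$ for every tangent vector $u'$ of the manifold. Since $dc$ is onto, $dx(u)=0$. So $x$ is constant on each of the finitely many connected components of the fiber.

*Step 2: every maximizer $\bar x$ of $\varphi+\langle c,\cdot\rangle$ on $X$ lies in $C(c)$.* Let $A$ be the convex hull of the vectors $c+\nabla_xh(\bar x,y)$, where $y$ minimizes $h(\bar x,\cdot)$ on $Y$. If the compact set $A$ missed $N_X(\bar x)$, separation would give a feasible direction having a positive product with all of $A$. By Danskin's formula this would be a direction of ascent. Hence $A$ meets $N_X(\bar x)$, and Carathéodory's theorem provides $y^0,\dots,y^n$ and $\lambda$.

In particular, $C(c)\neq\emptyset$. If (S) is true and $c$ is small, then $\varphi(\bar x)>0$.

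*Step 3: choice of the parameters.* Let $\Phi(c,a)$, with $a\in\mathbf R^n$, be the conjunction of two statements:

- there is $\delta>0$ such that $\langle a,x-x'\rangle^2\ge\delta$ for all distinct $x,x'\in C(c)$;
- if (S) is true, then $\varphi>0$ at some point of $C(c)$.

This formula has polynomial length and a bounded number of quantifier blocks. By Steps 1 and 2, it holds on a dense subset of a neighborhood of the origin. Lemma 2.5 gives a point $(c,a)$ with short coordinates at which it holds, and $\sum_j|a_j|\le1/2$. A second application of the lemma, with this $(c,a)$ fixed, gives a short $\delta\in(0,1)$ for which the first statement holds.

*Step 4: the set $V$.* To the conditions defining $Z$ at this $c$, add variables $y,t,\sigma$ subject to
$$y\in Y,\qquad t=\tfrac32+\langle a,x\rangle,\qquad\sigma(\sigma-\delta)=0,\qquad(\delta-\sigma)h(x,y)\le0.$$
Each $x\in C(c)$ occurs with $\sigma=\delta$. It occurs with $\sigma=0$ exactly when $\varphi(x)\le0$. This gives (i). For (ii), take $x^*\in C(c)$ with $\varphi(x^*)>0$. Every solution with $x=x^*$ has $\sigma=\delta$, and every other solution has $(t-t^*)^2\ge\delta$.

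Now introduce variables for the short numbers, squared slack variables for the inequalities, and variables for the monomials. The system becomes a system of quadratic equations. All its variables are bounded by a computable number of polynomial bit length, which gives $R$.

Finally, for each $\varepsilon_1>0$ and all small $\varepsilon_2>0$, compactness shows that $\|\xi\|^2\le2R$ and $\max_i|q_i(\xi)|\le\varepsilon_2$ imply $\operatorname{dist}(\xi,V)\le\varepsilon_1$. Apply Lemma 2.5 at $(\varepsilon_1,\varepsilon_2)=(\eta^M,\eta^{M^2})$. This gives (iii) with $2^k=M^2$. □

## 3 Complexity Results

In this section, we prove the entries of the table.

### 3.1 A fixed number of quadratic objectives

We first describe the upper image of a polyhedron under a quadratic map. This set need not be closed. Polynomial-time feasibility tests for a fixed number of quadrics go back to Barvinok [3] and to Grigoriev and Pasechnik [12]. We borrow the diagonal perturbation from [12]. The selection of a face follows the idea of Vavasis [23].

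**Proposition 3.1.** *Fix $r$. Let $F:\mathbf R^n\to\mathbf R^r$ be quadratic, and let $\Pi$ be a polyhedron given by linear inequalities. For each subset $I$ of these inequalities, one can compute in polynomial time a quantifier-free description of a set $U_I\subseteq\mathbf R^r$, in such a way that*
$$F(\Pi)+\mathbf R^r_+=\bigcup_IU_I.$$

*Proof.* Let $L_I$ be the affine space on which the inequalities in $I$ are equalities. If it is empty, put $U_I=\emptyset$. Otherwise identify it with $\mathbf R^k$ by rational affine coordinates $z$. Put $F_0(z)=\|z\|^2$, and write
$$F_i(z)=z^TA_iz+2b_i^Tz+c_i,\qquad D_i=\operatorname{diag}(1^i,\dots,k^i)\qquad(i=0,\dots,r),$$
with $A_i$ symmetric. Let
$$H=H(\lambda,\varepsilon)=\sum_i\lambda_i(A_i+\varepsilon D_i),\qquad b=b(\lambda)=\sum_i\lambda_ib_i.$$

We claim that, for all but finitely many $\varepsilon$,
$$\dim\ker H(\lambda,\varepsilon)\le r\quad\text{for all }\lambda\neq0.\tag{3.1}$$
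Consider the points $[\alpha:\beta]$ of the complex projective line for which $\sum_i\lambda_i(\alpha A_i+\beta D_i)$ has corank greater than $r$ for some complex $\lambda\ne0$. They form a Zariski closed set, being the projection of a projective variety. This set omits $[0:1]$, because a nonzero polynomial of degree at most $r$ has at most $r$ roots. So it is finite, and (3.1) follows.

For $J\subseteq\{1,\dots,k\}$ with $|J|\le r$, let $E_J$ be the matrix whose columns are the unit vectors indexed by $J$. Wherever the inverse exists, put
$$z_J(\lambda,\varepsilon,\xi)=(H^2+E_JE_J^T)^{-1}(E_J\xi-Hb),\qquad\xi\in\mathbf R^{|J|}.$$
Let $U_I$ be the set of $t\in\mathbf R^r$ such that
$$\exists t_0\ \forall\delta>0\ \exists(\lambda,\varepsilon,\xi):\quad\b\vee_J\big[z_J\text{ is defined},\ z_J\in\Pi,\ F_i(z_J)\le t_i+\delta\ \ (0\le i\le r)\big].$$
After denominators are cleared, this formula has a fixed number of variables. It involves polynomially many polynomials of degree $O(n)$, all computable in polynomial time. Quantifier elimination in a fixed number of variables takes polynomial time [4, Chapter 11]. The bound on $F_0$ and compactness give $U_I\subseteq F(\Pi)+\mathbf R^r_+$.

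Conversely, let $t\in F(\Pi)+\mathbf R^r_+$. Among the points of $\Pi$ with $F\le t$, choose one, $\bar z$, whose set $I$ of active inequalities is maximal. Put $t_0=F_0(\bar z)$. For $\varepsilon>0$, let $z_\varepsilon$ minimize the coercive function
$$\max_{0\le i\le r}\big(F_i(z)+\varepsilon z^TD_iz-t_i\big)$$
on $\Pi\cap L_I$. Comparison with $\bar z$ gives $F_i(z_\varepsilon)\le t_i+O(\varepsilon)$ for all $i$. So $z_\varepsilon$ stays bounded as $\varepsilon\downarrow0$, and its cluster points satisfy $F\le t$.

By the maximality of $I$, the inequalities outside $I$ are strict at these cluster points, and hence at $z_\varepsilon$ for small $\varepsilon$. Thus $z_\varepsilon$ is a local minimizer on $L_I$, and $Hz_\varepsilon=-b$ for some $\lambda$ in the unit simplex. By (3.1), there is $J$ with $|J|\le r$ and $\ker H\cap\ker E_J^T=\{0\}$. Then $z_\varepsilon=z_J(\lambda,\varepsilon,E_J^Tz_\varepsilon)$. Therefore $t\in U_I$. □

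**Theorem 3.2.** *Fix $s$ and $p$. Assume that $f_1,\dots,f_s$ have degree at most two.*

(i) *If $K$ is defined by $p$ inequalities of degree at most two, then both solvability problems are in* P. *A quantifier-free description of the Pareto front $f(SOL^s(K,f))$ can be computed in polynomial time.*

(ii) *If arbitrarily many linear inequalities are allowed in addition, then both solvability problems are in $\Sigma_2^p$.*

*Proof.* Apply Proposition 3.1 to $F=(f,g_1,\dots,g_p)$, and set the last $p$ coordinates equal to zero. This writes $W=f(K)+\mathbf R^s_+$ as a union of sets $W_I$, each computable in polynomial time from $I$.

Let $D=\mathbf R^s_+\setminus\{0\}$ for the Pareto problem, and $D=\operatorname{int}\mathbf R^s_+$ for the weak problem. Solvability is equivalent to
$$W\setminus(W+D)\ne\emptyset.\tag{3.2}$$
For the first choice of $D$, this difference is the Pareto front. In case (i) only $I=\emptyset$ occurs, and quantifier elimination in fixed dimension finishes the proof.

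In case (ii), the sets $W_I$ and $W_I+D$ are described by a possibly exponential family of polynomials in $s$ variables, each of polynomial degree and bit size. Consider a cylindrical algebraic decomposition adapted to this family [4, Chapter 11]. Since $s$ is fixed, each projection polynomial depends on a bounded number of members of the family. Hence every cell contains an algebraic point with a description of polynomial length, whatever the size of the family.

So (3.2) holds if and only if there are such a point $t$ and a set $I$ with $t\in W_I$ and $t\notin W_{I'}+D$ for all $I'$. Each membership test takes polynomial time. □

The upper bound in (ii) is attained by two objectives.

**Theorem 3.3.** *For two quadratic objectives on a polyhedron, both solvability problems are $\Sigma_2^p$-complete. They remain hard when $K\neq\emptyset$ and every section is bounded.*

*Proof.* Consider a sentence $\exists x\,\forall y\,\neg\phi(x,y)$ with $x\in\{\pm1\}^n$ and $y\in\{\pm1\}^m$. Call $x$ *refuted* if $\phi(x,y)$ holds for some $y$. Put $T=2^n-1$. The linear form $\ell(x)=\sum_i2^{i-1}x_i$ maps $\{\pm1\}^n$ bijectively onto the odd integers of $[-T,T]$.

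*Step 1: the problem.* Let $u=(x,x',y,\sigma)$ have $N=2n+m+1$ coordinates. Write the Boolean conditions
$$x'=\sigma x,\qquad\sigma=1\ \text{ or }\ \phi(x,y)\tag{3.3}$$
as clauses without repeated variables. To each clause associate the inequality $\sum(1+v)\ge2$, where $v=\pm u_j$ runs over its literals. Let $\Pi\subseteq[-1,1]^N$ be the resulting polytope. Let $K$ be the polyhedron of all $(u,\rho,z,\theta)$ with
$$u\in\Pi,\qquad|z_i|\le\rho\ \ (i=1,\dots,n),\qquad\theta\in\mathbf R.$$
Put $t=\ell(x)$, $M=45NT^3$, and
$$\Delta=\sum_j(1-u_j^2)+\sum_i(\rho-z_ix_i),$$
$$\alpha=3Tt+\theta(1+\rho),\qquad\beta=(3T+1)t^2+\sigma+M\Delta+\theta\,\ell(z+x').$$
The objectives are $f_1=\beta+2T\alpha$ and $f_2=\beta-2T\alpha$.

As $\theta$ varies, $(\alpha,\beta)$ runs over the whole line $\beta=\kappa\alpha+c$, where
$$\kappa=\frac{\ell(z+x')}{1+\rho}\in[-T,T],\qquad c=t^2+\sigma+3Tt(t-\kappa)+M\Delta.$$

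*Step 2: a lower bound for $c$.* For an odd integer $t\in[-T,T]$, put $H(t)=t^2-1$ if the corresponding $x$ is refuted, and $H(t)=t^2+1$ otherwise. Extend $H$ to $[-T,T]$ by linear interpolation. Its second differences at the nodes are at least $4$, so it is convex. It is also $2T$-Lipschitz. We claim that on $K$
$$c\ge H(\kappa),\tag{3.4}$$
with equality exactly when $\Delta=0$, $\sigma=1$ and $x$ is not refuted.

All terms of $\Delta$ are non-negative on $K$. If $\Delta=0$, then $u$ is a Boolean solution of (3.3) and $z=\rho x$. Hence
$$t-\kappa=\frac{t(1-\sigma)}{1+\rho}.\tag{3.5}$$
Since $|t|\ge1$ and $t^2+\sigma\ge H(t)$, we get $c\ge H(t)+3T|t-\kappa|\ge H(\kappa)$. Equality holds exactly when $\kappa=t$ and $t^2+\sigma=H(t)$. This is the claim for $\Delta=0$.

Let $\Delta>0$. There is a Boolean solution $\bar u$ of (3.3) with $\|u-\bar u\|_1\le N\Delta$. Indeed, if $\Delta<2$, the nearest sign vector is within $\ell_1$-distance $\Delta$ of $u$, and so it satisfies every clause. If $\Delta\ge2$, any Boolean solution will do.

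Let $\bar t,\bar\sigma,\bar\kappa$ be the values at $(\bar u,\rho,\rho\bar x)$. From
$$|z_i-\rho\bar x_i|\le(\rho-z_ix_i)+\rho|x_i-\bar x_i|$$
we obtain $|\kappa-\bar\kappa|\le2TN\Delta$. Therefore
$$|t-\bar t|+|\sigma-\bar\sigma|+|\kappa-\bar\kappa|\le4TN\Delta.$$
For $|t|,|\kappa|\le T$, the function $t^2+\sigma+3Tt(t-\kappa)-H(\kappa)$ is $11T^2$-Lipschitz in the $\ell_1$-norm. It is non-negative at $(\bar t,\bar\sigma,\bar\kappa)$. Thus $c-H(\kappa)\ge(M-44NT^3)\Delta>0$, and the claim follows.

*Step 3: solvability.* Put
$$\psi(\alpha)=\min_{|\kappa|\le T}\big(\kappa\alpha+H(\kappa)\big).$$
This function is $T$-Lipschitz, and $\beta\ge\psi(\alpha)$ on $K$ by (3.4). A point with coordinates $(\alpha',\beta')$ has objective vector at most that of a point with coordinates $(\alpha,\beta)$ exactly when $\beta'+2T|\alpha'-\alpha|\le\beta$. This inequality implies
$$T|\alpha'-\alpha|\le\beta-\psi(\alpha).$$
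Hence every section is bounded, and every feasible point with $\beta=\psi(\alpha)$ is Pareto efficient.

Suppose that some $x$ is not refuted. Choose $u,\rho,z$ with equality in (3.4). Then choose $\theta$ so that $-\alpha$ is a subgradient of $H$ at $\kappa$. We obtain $\beta=\psi(\alpha)$, so $SOL^s(K,f)\ne\emptyset$.

Suppose that every $x$ is refuted. Then $\beta>\psi(\alpha)$ at each feasible point. Given such a point, choose a node $t'$ with $\psi(\alpha)=t'\alpha+H(t')$. Consider feasible points with $\Delta=0$, $\sigma=-1$, $\ell(x)=t'$ and the same $\alpha$. By (3.5), their $\beta$-coordinates tend to $\psi(\alpha)$ as $\rho\to\infty$. They eventually improve both objectives strictly. Thus $SOL^w(K,f)=\emptyset$.

This proves hardness of both problems. Membership follows from Theorem 3.2. □

### 3.2 Arbitrarily many quadratic objectives

The next lemma encodes (S) in a quadratic map. For each fixed $x$ that fails in (S), all components can be driven to $-\infty$. Near a suitable witness of (S), they cannot be improved from zero.

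**Lemma 3.4.** *From (S) one can compute in polynomial time a quadratic map $\Psi(x,u,\omega)$, with $x\in\mathbf R^n$ and $\Psi(x,u,0)=0$, such that:*

(i) *if (S) is false, then for every $x$ all components of $\Psi$ can be made arbitrarily negative simultaneously;*

(ii) *if (S) is true, then there is a nonempty open set $O\subseteq\mathbf R^n$ such that $x\in O$ and $\Psi(x,u,\omega)\le0$ imply $\omega=0$.*

*Proof.* By Lemma 2.5, there is a short $\varepsilon=2^{-2^k}$ with the following property. If (S) is true, then some $\hat x\in X$ satisfies $h(x',y)>\varepsilon$ whenever $y\in Y$ and $\|x'-\hat x\|_\infty\le2\varepsilon$.

Let $u=(x',y,e_0,\dots,e_k)$ and $v=(x,u)$. Write the system
$$|(1+x_i^2)x_i'-2x_i|<e_k,\qquad y_j^2<1,\qquad h(x',y)<e_k,$$
$$0<e_0<\tfrac12,\qquad0<e_{j+1}<e_j^2$$
as a list of polynomial inequalities $G_j(v)=\sum_\alpha G_{j\alpha}v^\alpha<0$.

The map $x\mapsto(2x_i/(1+x_i^2))_i$ takes $\mathbf R^n$ onto $X$. So if (S) is false, the system has a solution $u$ for every $x$. If (S) is true, let $O$ be the set of $x$ whose image is at $\ell_\infty$-distance less than $\varepsilon$ from $\hat x$. For $x\in O$, even the non-strict system has no solution. Thus, for each $u$, some $G_j(x,u)$ is positive.

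Let $\omega=(a,b)$ have coordinates $a_\alpha$ and $b_\alpha$ for all $|\alpha|\le\max_j\deg G_j$, with the convention $b_0=0$. For each $\alpha\ne0$, fix a factorization $v^\alpha=v_iv^{\alpha'}$. The components of $\Psi$ are $-a_0$, the functions
$$\pm(a_\alpha-v_ia_{\alpha'})\pm v_ib_{\alpha'}-b_\alpha\qquad(\alpha\ne0)$$
with all four choices of signs, and the functions
$$\sum_\alpha G_{j\alpha}a_\alpha+\sum_\alpha(|G_{j\alpha}|+1)b_\alpha.$$
They are quadratic, and they are linear in $\omega$.

If all $G_j(v)<0$, take $a_\alpha=v^\alpha$, and $b_\alpha=\delta(2+\|v\|)^{|\alpha|}$ for $\alpha\neq0$, with a small $\delta>0$. Then $\Psi<0$, and scaling $\omega$ proves (i).

If $\Psi\le0$, then $a_0\ge0$, and induction on $|\alpha|$ gives $|a_\alpha-a_0v^\alpha|\le b_\alpha$. The last group of components then yields
$$a_0G_j(v)+\sum_\alpha b_\alpha\le0\quad\text{for all }j.$$
For $x\in O$ this forces $a_0=0$ and $b=0$, and so $a=0$. This proves (ii). □

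**Theorem 3.5.** *For unconstrained problems with quadratic objectives, whose number is part of the input, both solvability problems are $\Sigma_2\mathbf R$-complete. They remain hard when $f$ is weakly section-bounded from below.*

*Proof.* For Pareto efficiency, take $f=(x,-x,\Psi)$. The inequality $f<0$ is impossible, so $f$ is weakly section-bounded from below. Two points with comparable values have the same $x$. By Lemma 3.4, there is no Pareto efficient solution if (S) is false. If (S) is true, every point with $x\in O$ and $\omega=0$ is one.

For weak efficiency, introduce independent variables $w^{i,\pm}\in\mathbf R^4$. Let $f$ consist of $\Psi$ and the $2n$ blocks
$$\Gamma(w^{i,\pm})+(\pm x_i,0,0,0),\qquad i=1,\dots,n,$$
with $\Gamma$ from Example 2.3. By (2.1), if the last three entries of a block are non-positive, then its first entry exceeds $\pm x_i$. Thus $f\le0$ is impossible, and $f$ is weakly section-bounded from below.

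Suppose that (S) is false. At any point we may keep $x$ fixed, strictly decrease every block by Example 2.3, and strictly decrease $\Psi$ by Lemma 3.4. So no point is weakly Pareto efficient.

Suppose that (S) is true. Choose a cube $\{x:\|x-x^*\|_\infty<\delta\}\subseteq O$. Consider a point with $x=x^*$, $\omega=0$ and $\Gamma(w^{i,\pm})\le(\delta,0,0,0)$ in every block. A point with strictly smaller objective values would satisfy $\pm x_i<\pm x_i^*+\delta$ for all $i$. It would therefore have $x\in O$ and $\Psi<0$, contrary to Lemma 3.4. So the chosen point is weakly Pareto efficient. □

### 3.3 One cubic and one convex quadratic objective

With only two objectives, the witness of (S) has to be carried by a single trade-off parameter, which Proposition 2.6 provides. A cubic objective cannot contain the quartic penalty $\sum_iq_i^2$. We obtain this penalty by eliminating auxiliary variables, a device related to Nesterov's reduction of quartic to cubic optimization over spheres [19]. The penalty becomes exact only at infinity. A chain of square roots makes the objective approach its limit so slowly that violating the equations never pays when (S) is false.

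**Theorem 3.6.** *For unconstrained problems with two objectives, where $f_1$ is cubic and $f_2$ is convex quadratic, both solvability problems are $\Sigma_2\mathbf R$-complete. They remain hard when $f$ is section-bounded from below.*

*Proof.* Take $q_1,\dots,q_l$, $V$, $R$ and $k$ from Proposition 2.6.

*Step 1: the problem.* Let $z=(z_0,z_\xi,\zeta_0,\dots,\zeta_k,b)$ with $z_\xi\in\mathbf R^N$. Denote by $z_t$ and $z_\sigma$ the two distinguished coordinates of $z_\xi$. Let $Q_1,Q_2,\dots$ be the quadratic forms
$$z_0^2\,q_i(z_\xi/z_0)\quad(1\le i\le l),\qquad\zeta_j^2-z_0\zeta_{j-1}\quad(1\le j\le k),\qquad\|z\|^2-Rz_0^2.$$
Write $\|Q_i\|$ for the Frobenius norm of the matrix of $Q_i$. Put
$$\mu=(48R)^2,\qquad L=224R,\qquad C=L+\mu\sum_i\|Q_i\|^2,$$
$$P=\mu\sum_iQ_i^2,\qquad\pi=\mu(\zeta_0-1)^2,\qquad A=C\|z\|^2-2z_0z_t,$$
$$B_\tau=z_t^2-2\tau z_0z_t+z_\sigma(z_0-\zeta_k)+L\zeta_k^2.$$
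For $\tau\ge0$ we have
$$B_\tau\ge L\zeta_k^2-(\tau+1)\|z\|^2.\tag{3.6}$$

The quadratic forms $\|z\|^2-2z_0z_t$ and $A$ are positive semidefinite, and $3C\|z\|^2-B_0$ is positive definite. By Lagrange's identity, each $\|Q_i\|^2\|z\|^4-Q_i^2$ is a sum of squares of rational quadratic forms. Also, binary expansion writes a positive rational number as a sum of polynomially many rational squares.

Hence, with one more variable $u$, we can compute a vector $r(z,u)$ of rational linear and quadratic forms such that
$$\|r\|^2=\big[A\,(\|z\|^2+u^2)-P\big]+\big[3C\|z\|^2-B_0+u^2\big].$$
Each bracket is a sum of squares, and the second is positive definite. So $r$ vanishes only at the origin. With further variables $w$ and $y$, define
$$f_1=w\|y\|^2-2\langle y,r(z,u)\rangle+A+\pi,\qquad f_2=\|z\|^2+u^2-w.$$

Write $\tau=-f_2$, so that $w=\|z\|^2+u^2+\tau$. For $w>0$, the minimum of $f_1$ over $y$ is
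$$G(z,u,\tau)=A+\pi-\frac{\|r\|^2}{w}=\pi+\frac{\|z\|^2E-u^2}{\|z\|^2+u^2+\tau},\tag{3.7}$$
where
$$E=C(\tau-3)+\frac{B_\tau+P}{\|z\|^2},$$
and $\|z\|^2E$ is read as $0$ at $z=0$.

Thus, for $\tau\ge0$ and $z\ne0$, the number $G$ is the weighted mean of $E+\pi$, $\pi-1$ and $\pi$, with weights $\|z\|^2$, $u^2$ and $\tau$. For $\tau\geq0$ and $z=0$ we have $G\ge\mu-1$. By (3.6),
$$E\ge-3C-1\ \text{ for }\tau\ge0,\qquad E>0\ \text{ for }\tau>4.\tag{3.8}$$

*Step 2: values approached at infinity.* Put
$$m(\tau)=\min_V\,(t^2-2\tau t+\sigma),\qquad v(\tau)=C(\tau-3)+\frac{m(\tau)}R,\qquad\bar v(\tau)=\min\{v(\tau),-1\}.$$
For $0\le\tau\le4$ we have $-16\le m(\tau)\le5$. In particular, $v(\tau)<-1$ for $0\le\tau\le2$.

Given $\xi\in V$ and a small $\eta>0$, take
$$z_0=\eta^{-2^k},\qquad z_\xi=z_0\xi,\qquad\zeta_j=z_0\eta^{2^{k-j}},\qquad u=0,$$
and choose $b$ so that $\|z\|^2=Rz_0^2$. Then $P=\pi=0$. For fixed $\tau\ge0$,
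$$G=C(\tau-3)+\frac{t^2-2\tau t+\sigma-\sigma\eta}{R}+O(\eta^2).\tag{3.9}$$
If instead we fix $z$ with $\zeta_0=1$ and let $u\to\infty$, then $G\to-1$. Consequently
$$\inf G(\cdot,\cdot,\tau)\le\bar v(\tau)\qquad(\tau\ge0).\tag{3.10}$$

In particular, some point has $\tau=1$ and $f_1<-1$. By (3.7) and (3.8), every point contributing to its section has $1\le\tau\le4$ and $f_1\ge-3C-1$. So $f$ is section-bounded from below.

*Step 3: if (S) is false, then $E+\pi>\bar v(\tau)$ for all $z\ne0$ and $\tau\ge0$.* By (3.8), we may assume that $\tau\le4$. Write $m=m(\tau)$. If the assertion fails, then
$$\frac{B_\tau+P}{\|z\|^2}+\pi\le\frac mR.\tag{3.11}$$
Together with (3.6), this gives
$$\frac{L\zeta_k^2+P}{\|z\|^2}+\pi\le7.\tag{3.12}$$

Put $\gamma=1/(16R)$. Then $|\zeta_0-1|\le\gamma$, so $1/2\le\zeta_0\le\|z\|$. Also,
$$|Q_i(z)|\le\gamma\|z\|\le2\gamma\zeta_0\|z\|\quad\text{for all }i.$$
Applied to the last form, this shows that $\|z\|^2\le2Rz_0^2$.

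Put $a_j=|\zeta_j/z_0|$ and $a=\min\{1,a_0\}>0$. Since $a_0\le a\sqrt{2R}$, we obtain
$$|Q_i(z)|/z_0^2\le4\gamma Ra=a/4\quad\text{for all }i.\tag{3.13}$$
In particular, $a_j^2\ge a_{j-1}-a/4$. If $a_{j-1}\ge a/2$, then $a_j^2\ge a_{j-1}/2\ge a^2/4$. By induction, $a_j\ge a/2$ and $2a_{j-1}\le(2a_j)^2$ for all $j\geq1$. With $\eta=2a_k>0$, it follows that $2a_0\le\eta^{2^k}$. Moreover, (3.12) gives $a_k^2\le14R/L=1/16$, so $\eta\le1/2$.

By (3.13) and Proposition 2.6(iii), the point $\xi=z_\xi/z_0$ is within $\eta^2$ of some $\xi'\in V$. By Proposition 2.6(i), $t'^2-2\tau t'\ge m$. The coordinates $t,\sigma$ of $\xi$ therefore satisfy
$$t^2-2\tau t\ge m-8\eta^2,\qquad\sigma(1-\zeta_k/z_0)\ge-2\eta^2.$$
Inequality (3.13) for the last form gives $m\|z\|^2/(Rz_0^2)\le m+6\eta^2$. Hence
$$\frac1{z_0^2}\Big(B_\tau-\frac mR\|z\|^2\Big)\ge\Big(\frac L4-16\Big)\eta^2>0.$$
This contradicts (3.11).

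*Step 4: if (S) is false, then no point is weakly Pareto efficient.* Consider a point with $\tau\ge0$. If $w>0$, then Step 3 and (3.7) give $f_1\ge G>\bar v(\tau)$. If $w=0$, then $(z,u)=0$ and $f_1=\mu>\bar v(\tau)$. By (3.10), another point has the same $f_2$ and a smaller $f_1$. Increasing its $w$ slightly makes both objectives strictly smaller than at the given point.

Now consider a point with $\tau<0$. Take $(z,u)=0$ and $w\in(\tau,0)$, and let $\|y\|\to\infty$. Then $f_2<-\tau$ and $f_1\to-\infty$. So this point is strictly dominated as well.

*Step 5: if (S) is true, then a Pareto efficient solution exists.* Take $\xi^*$ from Proposition 2.6(ii), and fix $\tau=t^*\in[1,2]$. The point $\xi^*$ attains $m(\tau)$ and has $\sigma^*>0$. By (3.9),
$$G^*:=\inf G(\cdot,\cdot,\tau)<v(\tau)<-1.$$

We show that $G^*$ is attained. Along a minimizing sequence we may assume that $G<-1$. Then $z\ne0$ and $E+\pi\le G$. Hence $P/\|z\|^2$ and $\zeta_0$ stay bounded.

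Suppose that $\|z\|\to\infty$ along a subsequence, with $z/\|z\|\to\bar z$. Then $P(\bar z)=0$ and $\bar\zeta_0=0$. It follows that $R\bar z_0^2=1$, that all $\bar\zeta_j$ vanish, and that $\bar z_\xi/\bar z_0\in V$. Therefore
$$G^*\ge\liminf E\ge C(\tau-3)+B_\tau(\bar z)\ge v(\tau),$$
a contradiction. So $z$ stays bounded. If $|u|\to\infty$ along a subsequence, then (3.7) gives $G^*\ge-1$, again a contradiction. Thus $G^*$ is attained, and some point has $f=(G^*,-\tau)$.

This point is Pareto efficient. Indeed, any point with $-f_2=\tau'\ge\tau$ satisfies
$$f_1\ge G(z,u,\tau')\ge G(z,u,\tau)\ge G^*$$
by the first expression in (3.7). If $\tau'>\tau$, the middle inequality is strict unless $r=0$. In that case $(z,u)=0$ and $f_1\ge\mu>G^*$.

Steps 4 and 5 reduce (S) to both solvability problems. □

We can now assemble the classification.

**Theorem 3.7.** *The table in Section 1 holds for both solvability problems. Each hardness statement remains valid for instances that are weakly section-bounded from below.*

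*Proof.* Let $f$ be linear and $K$ a nonempty polyhedron. A Pareto, respectively weakly Pareto, efficient solution exists if and only if $\langle\lambda,f\rangle$ is bounded from below on $K$ for some $\lambda>0$, respectively some nonzero $\lambda\ge0$ (see [10]). By duality, these are linear feasibility problems.

The first two entries of the second row follow from Theorems 3.2 and 3.3. The third and fourth rows follow from Theorems 3.5 and 3.6.

For the last column, introduce a variable for each monomial of the instance in Theorem 3.6, and link these variables by quadratic equations. This gives two linear objectives and quadratic constraints, with the same set of objective values.

Finally, repeating an objective changes neither solution set and preserves the boundedness conditions. So hardness for $s=2$ extends to every $s\ge2$. □

The theorems of [17] reduce solvability to weak section-boundedness. Our last result shows that, unless complexity classes collapse, no such reduction exists in the hard cases of the table, even if the problem may first be transformed.

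**Corollary 3.8.** *Fix one of the two solvability problems and a class of instances. Suppose that a polynomial-time algorithm transforms each instance of the class into a feasible polynomial problem of bounded degree, which is weakly section-bounded from below exactly when the given instance is solvable.*

(i) *If the class is one of the $\Sigma_2\mathbf R$-complete entries of the table, then $\Sigma_2\mathbf R=\forall\mathbf R$.*

(ii) *If the class is that of two quadratic objectives on polyhedra, and the output has a bounded number of quadratic objectives on a polyhedron, then $\Sigma_2^p=\mathrm{coNP}$.*

*Proof.* By Remark 2.2 and Lemma 2.5, a feasible problem is weakly section-bounded from below if and only if $\varepsilon\max_if_i\ge-1$ on $K$, where $\varepsilon$ is a short number computable from the input. This is a universal sentence of polynomial length, which proves (i).

In case (ii), the condition fails if and only if one of the sets $W_I$ in the proof of Theorem 3.2 contains points whose coordinates are all arbitrarily negative. One can guess $I$ and test this in polynomial time. So the condition is in coNP, and Theorem 3.3 gives (ii). □
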